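\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,framed}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\tw}{\tilde{w}}
\newcommand{\polylog}{\mathrm{polylog}}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newenvironment{Proof}[1][Proof]{\noindent {\em #1:}}{\hspace*{\fill}\mbox{$\diamond$}\medskip}

\begin{document}

\title{Edge Strengths, Passage Times, and \\ Applications to Inference on Sparsified Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Laplacian linear system, or equivalently a Gaussian field on a graph, can be approximated by sampling a nearly-linear number of edges and working on the sample. We prove two analogous results for nonlinear models. The first and main result is that every ferromagnetic Ising, Potts, or percolation model on $n$ vertices can be reduced, in nearly-linear time, to one with $O(n\eps^{-2}\log^2(n/\eps))$ edges. At every temperature, and for every pair of vertices, the probability of disagreement (or disconnection) in the sparse model is within a factor $e^{\pm\eps}$ of its value in the original model at a temperature within a factor $e^{\pm\eps}$. The same holds for any polynomial number of decreasing connectivity events, however rare, and for ferromagnets with multi-spin interactions. No expansion or correlation decay is assumed, and the size is optimal up to logarithmic factors. The second result is a sparsifier of nearly-linear size for infection times and outbreak sizes in SIR epidemics. Sampling by effective resistances fails for both problems. It is repaired by edge strengths in the first case and by first-passage times in the second.
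\end{abstract}

\section{Introduction}

Drineas and Mahoney~\cite{DM10} analyzed a very simple way to solve a Laplacian system: sample the edges once, according to their statistical leverage scores, and solve the sampled problem in place of the original one. They observed that these scores are the weighted effective resistances used by Spielman and Srivastava~\cite{SS11}. They closed by pointing to applications where coarse accuracy is enough, and their example was approximate inference in graphical models~\cite{RL06}. For Gaussian models inference is linear algebra, and sampling is well understood. In this paper we ask whether one can sample first and infer afterwards when the model is not Gaussian.

Section~\ref{sec:main} contains the main result, which is that one can do so for every ferromagnet, at all temperatures at once. Section~\ref{sec:epi} shows that leverage scores alone are not enough for this purpose. It then relates them to first-passage times, and uses the relation to sparsify epidemics.

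\subsection{Ferromagnetic models}\label{sec:models}

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m$ edges, and weights $w_e>0$. For $A\subseteq E$, let $r(A)$ be $n$ minus the number of components of $(V,A)$. The \emph{span} of $A$ is the set of $e$ with $r(A\cup\{e\})=r(A)$. Our analysis uses only that $r$ is the rank function of a matroid without loops, so we allow any such matroid. We write $\rho=r(E)$.

Given \emph{couplings} $J\in\mathbb{R}_{\ge0}^E$, let $\omega\subseteq E$ contain each $e$ independently with probability $1-e^{-J_e}$, and let $\E_J$ denote the expectation over $\omega$. A \emph{query} is a nonincreasing function $f:2^E\to[0,\infty)$ that depends on a set only through its span. In a graph, this is a function of the partition into components that can only decrease when components merge. For a fixed $q\ge1$, the value of the query in the \emph{random-cluster model}~\cite{Gri06} is
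\begin{equation}\label{eq:F}
F(J)=\frac{\E_J\left[q^{-r(\omega)}f(\omega)\right]}{\E_J\left[q^{-r(\omega)}\right]}.
\end{equation}
It is nonincreasing in each $J_e$ (see the Appendix). At inverse temperature $\beta$ the couplings are $J=\beta w$. There are three standard examples.
\begin{itemize}
\item \textbf{Percolation.} For $q=1$, edge $e$ fails with probability $e^{-\beta w_e}$. The probability that two given terminals are disconnected is the value of a query. So is the probability that the network is disconnected.
\item \textbf{Potts models.} For integer $q$, give a coloring $\sigma\in\{1,\dots,q\}^V$ probability proportional to $\exp(-\beta\sum_{xy\in E}w_{xy}\mathbf{1}[\sigma_x\ne\sigma_y])$. Then $\Prob[\sigma_u\neq\sigma_v]=(1-1/q)F(\beta w)$, where $f$ indicates that $u$ and $v$ are disconnected.
\item \textbf{Ising ferromagnets.} Let $E$ be any family of nonempty subsets of $\{1,\dots,n\}$, and write $\sigma_e=\prod_{v\in e}\sigma_v$ for $\sigma\in\{\pm1\}^n$. Let $\mu_J(\sigma)$ be proportional to $\exp(\frac12\sum_e J_e\sigma_e)$. Singletons in $E$ are external fields. Let $r$ be the rank of indicator vectors over $\mathbb{F}_2$. Expanding $e^{J_e(\sigma_e-1)/2}=e^{-J_e}+(1-e^{-J_e})\mathbf{1}[\sigma_e=1]$ and summing over $\sigma$ gives $\mu_J[\sigma_B=-1]=F(J)/2$. Here $q=2$, and $f$ indicates that $B$ is not a sum modulo $2$ of members of $\omega$.
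\end{itemize}

\subsection{An overview of the problem}

In the Gaussian field with density proportional to $\exp(-\beta x^TLx/2)$, where $L$ is the Laplacian, the variance of $x_u-x_v$ is the effective resistance divided by $\beta$. A spectral approximation $e^{-\eps}L\preceq\tilde L\preceq e^{\eps}L$ thus places each such variance between its true values at $e^{\eps}\beta$ and $e^{-\eps}\beta$. We ask for a guarantee of the same form.

\begin{problem}\label{prob}
\textsc{[Sparsification for inference]} Given $w$, $q$, and $\eps$, compute a sparse random vector $\tw\ge0$ such that, for each query, with high probability
\begin{equation}\label{eq:goal}
e^{-\eps}F(e^{\eps}\beta w)\le F(\beta\tw)\le e^{\eps}F(e^{-\eps}\beta w)\qquad\text{for all }\beta>0 .
\end{equation}
\end{problem}

Cut sparsifiers~\cite{BK15}, and their extensions to matroids and codes~\cite{Kar98,Qua24,KPS24}, preserve the energy of every configuration up to a factor $1\pm\eps$. This controls the logarithm of the partition function. A marginal, however, is a ratio of two partition functions, and the energy bound may leave each of them uncertain by a factor $e^{\Theta(\eps n)}$. In fact, even a very accurate spectral approximation need not preserve correlations (Proposition~\ref{prop:fail}).

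The closest earlier results are the following. Bresler and Nagaraj~\cite{BN19} showed that the Ising model on an expander approximates the moments of the model on the complete graph, on average over the moments. Feng, Guo, and Zhang~\cite{FGZ26} shrink an Ising model at a given temperature by contracting its highly connected components. We use contraction in our analysis too, but it removes nothing when the couplings are numerous and weak. Aizenman, Chayes, Chayes, and Newman~\cite{ACCN87} compared ferromagnets with random and deterministic couplings, in expectation over the couplings. Our sampling inequality follows their idea of changing one coupling at a time. For epidemics, Mercier, Scarpino, and Moore~\cite{MSM22} found experimentally that resistance sampling preserves infection probabilities and arrival times on a mobility network; see also~\cite{FJZBM26}. We know of no earlier worst-case solution to Problem~\ref{prob} or to its epidemic counterpart.

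\subsection{Inference on a sparsified model}

We solve Problem~\ref{prob} by keeping each edge independently, with probability proportional to its weight divided by its \emph{strength}. For graphs, this is the sampling rule of Bencz\'ur and Karger~\cite{BK15}; the new part is the guarantee~(\ref{eq:goal}). With failure probability $\delta$ per query, the expected number of edges is
\[
O\left(\frac{n}{\eps^2}\,\log\frac{nq}{\eps}\,\log\frac{nq}{\eps\delta}\right),
\]
while any method needs $\Omega(n/\eps^2)$ (Proposition~\ref{prop:lower}). The sample depends on neither the query nor the temperature, and a union bound covers any polynomial number of queries.

The change of temperature in~(\ref{eq:goal}) cannot be dropped. For $q=1$, a cut of weight $c$ fails with probability $e^{-\beta c}$, so letting $\beta\to\infty$ would force $c$ to be preserved exactly. For $0\le f\le1$ the change rarely matters, since monotonicity gives $\int_0^\infty\left(F(e^{-\eps}\beta w)-F(e^{\eps}\beta w)\right)d\beta/\beta\le2\eps$.

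The proof has three ingredients. For weak edges, monotonicity makes the sampling noise smaller than the effect of a slight change of temperature. For very strong edges, approximating all cuts yields a deterministic comparison. An edge of intermediate strength matters only when a strong component breaks apart. The contribution of such outcomes falls so quickly with $\beta$ that it absorbs the larger noise.

\section{An algorithm for sparsifying ferromagnets}\label{sec:main}

We first give the algorithm. We then prove its accuracy, and finally discuss its running time and the size of its output.

\subsection{The main algorithm}

Write $J(A)=\sum_{e\in A}J_e$. A set $S\subseteq E$ is \emph{$s$-strong under $J$} if
\[
J(S\setminus A)\ge s\,(r(S)-r(A))\qquad\text{for all }A\subseteq S.
\]
For each integer $j$, the function $w(A)-2^jr(A)$ is supermodular, so it has a largest maximizer $E_j$. The \emph{strength} $k_e$ is the largest $2^j$ such that $e\in E_j$. The following facts are standard in matroid sparsification; we include the short proof.

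\begin{lemma}\label{lem:layers}
The set $E_j$ is $2^j$-strong under $w$ and contains every set that is $2^j$-strong under $w$. In particular $E_{j+1}\subseteq E_j$. Moreover, if $x_e=w_e/k_e$, then $x(E)\le2\rho$ and every $E_j$ is $1$-strong under $x$.
\end{lemma}
\begin{Proof}
Comparing $E_j$ with its subsets shows that it is $2^j$-strong. If $S$ is $2^j$-strong, then
\[
w(S\setminus E_j)\ge2^j(r(S)-r(S\cap E_j))\ge2^j(r(S\cup E_j)-r(E_j)),
\]
so $S\cup E_j$ is also a maximizer and $S\subseteq E_j$. Since $\{e\}$ is $w_e$-strong and $E_j$ is empty for large $j$, the strength is well defined. Optimality of $E_{j+1}$ gives $w(E_j\setminus E_{j+1})\le2^{j+1}(r(E_j)-r(E_{j+1}))$. Dividing by $2^j$ and summing gives $x(E)\le2\rho$. Finally, by submodularity and downward induction on $j$, every $A\subseteq E_j$ satisfies
\begin{align*}
r(E_j)-r(A)&\le\left[r(E_j)-r(A\cup E_{j+1})\right]+\left[r(E_{j+1})-r(A\cap E_{j+1})\right]\\
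&\le2^{-j}w\left(E_j\setminus(A\cup E_{j+1})\right)+x(E_{j+1}\setminus A)=x(E_j\setminus A).
\end{align*}
\end{Proof}

\begin{framed}
\noindent\textbf{Algorithm 1: Sparsifying a ferromagnetic model.}

\smallskip
\noindent\textbf{Input:} a graph or matroid with weights $w$; parameters $q\ge1$ and $\eps,\delta\in(0,1/2)$.

\noindent\textbf{Output:} weights $\tw\in\mathbb{R}_{\ge0}^E$.
\begin{enumerate}
\item Compute numbers $z_e\ge w_e/k_e$ with $\sum_ez_e=O(\rho)$.
\item Set $K=C\eps^{-2}\log(mq/\eps)\log(mq/(\eps\delta))$, for a large absolute constant $C$.
\item Set $p_e=\min\{1,Kz_e\}$ for every $e$.
\item Independently for every $e$, set $\tw_e=w_e/p_e$ with probability $p_e$, and $\tw_e=0$ otherwise.
\end{enumerate}
\end{framed}

The analysis uses only that $w_e/p_e\le k_e/K$ whenever $p_e<1$, so larger probabilities are allowed. In particular, one may add the leverage scores to the $z_e$, and the same sample is then a spectral sparsifier as well.

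\subsection{Accuracy of the approximation}

\begin{theorem}\label{thm:main}
The output of Algorithm 1 has $O(K\rho)$ nonzero entries in expectation. For each query $f$, with probability at least $1-\delta$,
\[
e^{-\eps}F(e^{\eps}\beta w)\le F(\beta\tw)\le e^{\eps}F(e^{-\eps}\beta w)\qquad\text{for all }\beta>0 .
\]
\end{theorem}

A union bound and the third example of Section~\ref{sec:models} give the following consequence.

\begin{corollary}
Fix an integer $b$. Every Ising ferromagnet with $n$ spins and polynomially many interactions has a reweighted sub-model with $O(n\eps^{-2}\log^2(n/\eps))$ interactions such that, for all sets $B$ of at most $b$ spins and all $\beta>0$,
\[
e^{-\eps}\mu_{e^{\eps}\beta w}[\sigma_B=-1]\le\mu_{\beta\tw}[\sigma_B=-1]\le e^{\eps}\mu_{e^{-\eps}\beta w}[\sigma_B=-1].
\]
\end{corollary}

After rescaling $\eps$, it suffices to prove the theorem for $\eps\le1/5$, with $4\eps$ in place of $\eps$ in the conclusion. Put $\zeta=\eps^2/4$. Choose $\Lambda=O(\log(mq/\eps))$ so that
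\[
\Lambda\ge40\qquad\text{and}\qquad\exp\left(\rho\max\{q,m+1\}e^{-\Lambda/16}\right)\le1+\zeta .
\]
A \emph{flat of $S$} is a set $A\subseteq S$ that contains every element of $S$ in its span. Let $\mathcal{A}(S)$ be the family of flats of $S$ other than $S$ itself. We need two lemmas on strong sets. The first is a form of Karger's contraction argument~\cite{Kar98}.

\begin{lemma}\label{lem:strong}
If $S$ is $s$-strong under $J$, then
\begin{equation}\label{eq:count}
\Prob_J[\omega\cap S\text{ does not span }S]\le\sum_{A\in\mathcal{A}(S)}e^{-J(S\setminus A)}\le\exp\left(\rho(m+1)e^{-s}\right)-1 .
\end{equation}
If $s\ge\Lambda/16$, then the right side is at most $\zeta$, and every $S'\subseteq S$ satisfies
\begin{equation}\label{eq:wired}
\E_J\left[q^{-r(\omega\cup S)}\right]\le\E_J\left[q^{-r(\omega\cup S')}\right]\le(1+\zeta)\,\E_J\left[q^{-r(\omega\cup S)}\right].
\end{equation}
\end{lemma}
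\begin{Proof}
Let each $e\in S$ arrive at an independent exponential time of rate $J_e$, so that $\omega\cap S$ is the set of arrivals by time $1$. Let $D_t$ be $r(S)$ minus the rank of the arrivals by time $t$. Since $S$ is strong, $D_t$ drops by one at rate at least $sD_t$. For $y\ge1$, the function $a(t)=1+(y-1)e^{-s(1-t)}$ satisfies $a'=s(a-1)$. Hence $a(t)^{D_t}$ is a supermartingale, and
\begin{equation}\label{eq:moment}
\E\left[y^{D_1}\right]\le a(0)^{\rho}\le\exp(\rho ye^{-s}).
\end{equation}
We have $e^{-J(S\setminus A)}=\Prob[\omega\cap S\subseteq A]$. So the sum in~(\ref{eq:count}) is the expected number of members of $\mathcal{A}(S)$ that contain $\omega\cap S$, which gives the first inequality. A flat containing $\omega\cap S$ is spanned by that set and at most $D_1$ further elements. There are at most $(m+1)^{D_1}$ such flats, one of which is $S$. Now~(\ref{eq:moment}) gives the second inequality.

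By submodularity, $r(\omega\cup S)-D_1\le r(\omega)\le r(\omega\cup S')\le r(\omega\cup S)$. Since $D_1$ is independent of $\omega\cup S$, eqn.~(\ref{eq:moment}) with $y=q$ gives~(\ref{eq:wired}).
\end{Proof}

The second lemma concerns outcomes in which a strong set breaks. Its bounds are relative ones, so they remain useful when the expectations are exponentially small.

\begin{lemma}\label{lem:compare}
Let $S$ be $s$-strong under $J$, and let $J'$ agree with $J$ outside $S$. Let $h:2^E\to[0,\infty)$ be nonincreasing, with $h(\omega)=0$ whenever $\omega\cap S$ spans $S$.
\begin{enumerate}
\item[(a)] If $s\ge\Lambda/2$ and $J'=e^{\eps}J$ on $S$, then $\E_{J'}h\le e^{-\eps s/4}\,\E_Jh$.
\item[(b)] Suppose that $s\ge\Lambda/(2\eps)$, that $J'(S\setminus A)\ge e^{\eps}J(S\setminus A)$ for all $A\in\mathcal{A}(S)$, and that $h$ depends on $\omega\cap S$ only through its span. Then $\E_{J'}h\le\zeta\,\E_Jh$.
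\end{enumerate}
\end{lemma}
\begin{Proof}
By averaging over $\omega\setminus S$, we may assume that $h$ is a function of $\omega\cap S$. We may also assume that it is not identically zero.

(a) For $u\ge1$, let $N=(N_e)_{e\in S}$ be independent Poisson variables with means $uJ_e$. The support of $N$ is distributed as $\omega\cap S$ under $uJ$, so we regard $h$ as a nonincreasing function of $N$. Let $N'$ have density $h/\E h$ with respect to the law of $N$. Differentiating the Poisson probabilities gives
\begin{equation}\label{eq:deriv}
\frac{d\log\E_{uJ}h}{d\log u}=\E\left[N'(S)\right]-\E\left[N(S)\right].
\end{equation}
Under a product measure, increasing and decreasing functions have nonpositive covariance (Harris's inequality). Thus $N$ stochastically dominates $N'$, and by Strassen's theorem~\cite{Str65} they can be coupled so that $N'\le N$ coordinatewise. The support of $N'$ never spans $S$, so it lies in some $A\in\mathcal{A}(S)$. Therefore
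\[
N(S)-N'(S)\ge\min_{A\in\mathcal{A}(S)}N(S\setminus A).
\]
The Chernoff bound gives $\Prob[N(S\setminus A)<J(S\setminus A)/2]\le e^{-J(S\setminus A)/8}$. By Lemma~\ref{lem:strong}, applied to $J/8$, these probabilities sum to at most $\zeta\le1/2$. Also $J(S\setminus A)\ge s$ for every $A\in\mathcal{A}(S)$. So the minimum has expectation at least $s/4$, and~(\ref{eq:deriv}) is at most $-s/4$. Integrate over $1\le u\le e^{\eps}$.

(b) Since $h$ is nonincreasing, $e^{-J(S\setminus A)}h(A)\le\E_Jh$ for every $A$. Splitting according to the flat spanned by $\omega\cap S$, we get
\[
\E_{J'}h\le\sum_{A\in\mathcal{A}(S)}e^{-J'(S\setminus A)}h(A)\le\E_Jh\sum_{A\in\mathcal{A}(S)}e^{-\eps J(S\setminus A)} .
\]
The last sum is at most $\zeta$ by Lemma~\ref{lem:strong}, applied to $\eps J$.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:main}]
The size bound is immediate. We prove accuracy in six steps. The first is the argument of Bencz\'ur and Karger, stated for matroids.

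\smallskip\noindent\emph{Step 1: cuts within each layer.}
We claim that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:cuts}
e^{-\eps}w(E_j\setminus A)\le\tw(E_j\setminus A)\le e^{\eps}w(E_j\setminus A)\qquad\text{for all $j$ and all $A\in\mathcal{A}(E_j)$.}
\end{equation}
Let $x_e=w_e/k_e$ and $\tilde x_e=\tw_e/k_e$. Each $\tilde x_e$ is either deterministic or at most $1/K$. By the Chernoff bound, $\tilde x(E_j\setminus A)$ lies outside $(1\pm\eps/2)\,x(E_j\setminus A)$ with probability at most $2\exp(-\eps^2Kx(E_j\setminus A)/12)$. By Lemma~\ref{lem:layers}, we may sum over $A$ using~(\ref{eq:count}) with $s=\eps^2K/12$. There are at most $m$ distinct nonempty sets $E_j$, and the total is at most $\delta/2$. Now~(\ref{eq:cuts}) follows from
\[
\tw(E_j\setminus A)=2^j\tilde x(E_j\setminus A)+\sum_{l>j}2^{l-1}\tilde x(E_l\setminus A),
\]
from the same identity for $w$ and $x$, and from the fact that $A\cap E_l$ is a flat of $E_l$.

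\smallskip\noindent\emph{Step 2: splitting the query by the strongest broken layer.}
Fix $\beta$. Consider the consecutive values of $\beta2^j$ from the one in $[\Lambda,2\Lambda)$ to the one in $[\Lambda/\eps,2\Lambda/\eps)$. Call them $s_1<\dots<s_\ell$, and call the corresponding layers $S_1\supseteq\dots\supseteq S_\ell$. Put $s_0=s_1/2$ and $S_{\ell+1}=\emptyset$. Note that $\ell\le2+\log_2(1/\eps)\le1/\eps$, and that $\beta k_e\le s_{i-1}$ for $e\notin S_i$, $1\le i\le\ell$.

Call $J$ \emph{good} if each $S_i$ is $(s_i/2)$-strong under $J$. The couplings $u\beta w$ are good for $u\ge1/2$. Under~(\ref{eq:cuts}) so is $\beta\tw$, because it is enough to check the definition of a strong set on flats. Define
\[
f_0(\omega)=f(\omega\cup S_1),\qquad f_i(\omega)=f(\omega\cup S_{i+1})\,\mathbf{1}\left[(\omega\cap S_i)\cup S_{i+1}\text{ does not span }S_i\right]
\]
for $1\le i\le\ell$. For $0\le i\le\ell$, define
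\[
U_i(J)=\E_J\left[q^{-r(\omega\cup S_{i+1})}f_i(\omega)\right],\qquad Z_i(J)=\E_J\left[q^{-r(\omega\cup S_{i+1})}\right],\qquad F_i=U_i/Z_i .
\]
Each $f_i$ is nonincreasing and $r(\,\cdot\cup S_{i+1})$ is submodular, so Lemma~\ref{lem:regular} of the Appendix applies to $F_i$. In particular $F_i$ is nonincreasing. It does not depend on the couplings in $S_{i+1}$. We claim that, for good $J$,
\begin{equation}\label{eq:split}
e^{-\eps}\sum_{i=0}^{\ell}F_i(J)\le F(J)\le\sum_{i=0}^{\ell}F_i(J).
\end{equation}
Let $V_i=\E_J[q^{-r(\omega\cup S_i)}f(\omega\cup S_i)]$, so that $V_1=U_0$ and $F=V_{\ell+1}/Z_\ell$. The event in the definition of $f_i$ has probability $\theta_i\le\zeta$ by~(\ref{eq:count}), and it is independent of $\omega\cup S_i$. Outside this event, $\omega\cup S_{i+1}$ and $\omega\cup S_i$ have the same span. Hence
\[
V_{i+1}=(1-\theta_i)V_i+U_i\qquad(1\le i\le\ell),
\]
and so $(1-\ell\zeta)\sum_iU_i\le V_{\ell+1}\le\sum_iU_i$. By~(\ref{eq:wired}), $Z_0\le Z_i\le Z_\ell\le(1+\zeta)Z_0$. Since $(1-\ell\zeta)/(1+\zeta)\ge e^{-\eps}$, this proves~(\ref{eq:split}).

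\smallskip\noindent\emph{Step 3: the top layer.}
Let $J^{\pm}$ equal $e^{\pm2\eps}\beta w$ on $S_\ell$ and $\beta\tw$ elsewhere. We claim that~(\ref{eq:cuts}) implies
\begin{equation}\label{eq:top}
F_i(J^+)\le F_i(\beta\tw)\le F_i(J^-)\qquad(0\le i\le\ell).
\end{equation}
For $i<\ell$ the three values are equal. For $i=\ell$, apply Lemma~\ref{lem:compare}(b) with $S=S_\ell$ and $h=q^{-r}f_\ell$, taking $(J,J')$ to be $(\beta\tw,J^+)$ and then $(J^-,\beta\tw)$. In both cases $U_\ell(J')\le\zeta U_\ell(J)$, while $Z_\ell(J)\le(1+\zeta)Z_\ell(J')$ by~(\ref{eq:wired}). As $\zeta(1+\zeta)\le1$, the claim follows.

\smallskip\noindent\emph{Step 4: the sampling error in each term.}
Let $t\ge1$ be a parameter with $K\ge20t\Lambda/\eps^2$. The only random couplings on which $F_i(J^\pm)$ depends lie outside $S_{i+1}\cup S_\ell$. There $\beta k_e\le s_i$, so whenever $p_e<1$,
\[
\beta w_e/p_e\le\eta:=s_i/K\le\eps/10 .
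\]
Also $4t\eta/\eps\le\eps s_i/\Lambda$. Apply Theorem~\ref{thm:sampling} of the Appendix to these coordinates, holding the others fixed, and then use monotonicity. With probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:noise}
F_i(J^-)\le e^{\eps s_i/\Lambda}F_i(e^{-2\eps}\beta w)\qquad\text{and}\qquad F_i(J^+)\ge e^{-\eps s_i/\Lambda}F_i(e^{2\eps}\beta w).
\end{equation}

\smallskip\noindent\emph{Step 5: absorbing the error.}
For $i=0$ we have $e^{\eps s_0/\Lambda}\le e^{\eps}$. For $i\ge1$ and $u\ge1/2$ we claim that
\begin{equation}\label{eq:decay}
F_i(e^{\eps}u\beta w)\le(1+\zeta)e^{-\eps s_i/8}F_i(u\beta w)\le e^{-\eps s_i/\Lambda}F_i(u\beta w).
\end{equation}
To see this, first multiply the couplings on $S_i$ by $e^{\eps}$. By Lemma~\ref{lem:compare}(a), $U_i$ is multiplied by at most $e^{-\eps s_i/8}$. By~(\ref{eq:wired}), $Z_i$ is divided by at most $1+\zeta$. Raising the remaining couplings can only decrease $F_i$. The second inequality in~(\ref{eq:decay}) holds because $s_i\ge\Lambda\ge40$.

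Combining~(\ref{eq:top}), (\ref{eq:noise}), and~(\ref{eq:decay}) gives $e^{-\eps}F_i(e^{3\eps}\beta w)\le F_i(\beta\tw)\le e^{\eps}F_i(e^{-3\eps}\beta w)$ for every $i$. Summing over $i$ and using~(\ref{eq:split}),
\begin{equation}\label{eq:fixed}
e^{-2\eps}F(e^{3\eps}\beta w)\le F(\beta\tw)\le e^{2\eps}F(e^{-3\eps}\beta w).
\end{equation}

\smallskip\noindent\emph{Step 6: all temperatures.}
Since $F$ is monotone, the theorem (with $4\eps$) follows once~(\ref{eq:fixed}) holds on the grid $\beta\in e^{\eps\mathbb{Z}}$. Call a grid point \emph{idle} if no element has $\eps/(14m)\le\beta k_e\le\Lambda/\eps$. At an idle point, every $e\notin S_\ell$ has $\beta k_e<\eps/(14m)$. Since $\tw_e\le w_e+k_e$ and $x(E)\le2m$,
\[
\left\|J^{\pm}-e^{\pm2\eps}\beta w\right\|_1\le\sum_{e\notin S_\ell}\beta k_e(1+3x_e)\le\frac{\eps}{2}\le\frac{\eps s_i}{\Lambda}.
\]
The Lipschitz bound of Lemma~\ref{lem:regular} then shows that~(\ref{eq:noise}) holds surely. At most $m(1+\eps^{-1}\log(14m\Lambda/\eps^2))$ grid points are not idle. Thus, for some $t=O(\log(mq/(\eps\delta)))$, all instances of~(\ref{eq:noise}) hold together with probability at least $1-\delta/2$. Our choice of $K$ allows this $t$, and a union bound with Step 1 completes the proof.
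\end{Proof}

\subsection{Running time and size}

Only Step 1 of Algorithm 1 takes more than $O(m)$ time. In a graph, let $\kappa_e$ be the largest edge connectivity of an induced subgraph containing $e$. Bencz\'ur and Karger~\cite{BK15} compute, in $O(m\log^3n)$ time, numbers $\hat\kappa_e\le\kappa_e$ with $\sum_ew_e/\hat\kappa_e=O(n)$. Cutting a $\kappa$-connected graph into $c\ge2$ pieces costs at least $c\kappa/2$, so its edge set is $(\kappa/2)$-strong. Lemma~\ref{lem:layers} gives $k_e\ge\kappa_e/4$, and we may take $z_e=4w_e/\hat\kappa_e$. The algorithm therefore runs in $O(m\log^3n)$ time on graphs. For a matroid with a rank oracle, the sets $E_j$ can be found in polynomial time by submodular minimization.

The size of the output cannot be improved by more than logarithmic factors.

\begin{proposition}\label{prop:lower}
Let $\eps$ be sufficiently small, let $n\ge\eps^{-3}$, and let $G$ be the complete graph with unit weights. Let $H$ be a random weighted graph on the same vertices. Suppose that, for $q=1$ and $\beta=1/(2n)$, each query satisfies the inequalities in~(\ref{eq:goal}) with probability at least $1-\eps^2$. Then $H$ has $\Omega(n/\eps^2)$ edges in expectation.
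\end{proposition}
\begin{Proof}
Fix a vertex $u$, let $X$ be its component in $\omega$, and let $V'=V\setminus\{u\}$. For $Y\subseteq V'$, let $g_G(Y)$ and $g_H(Y)$ be the percolation probabilities that $X\cap Y=\emptyset$. These are values of a query.

In $G$ the percolation is subcritical, with $\E|X|=O(1)$ at every inverse temperature up to $e^{\eps}\beta$. So $g_G(Y)$, which depends only on $|Y|$, changes by $O(\eps)$ when $\beta$ is multiplied by $e^{\pm\eps}$, and by $O(1/n)$ when a vertex is added to $Y$. Let $Y$ be uniformly random. By the hypothesis and Markov's inequality, with probability at least $1/2$ the graph $H$ satisfies
\[
\E_Y\left[(g_H(Y)-\E_Yg_G)^2\right]=O(\eps^2)\qquad\text{and}\qquad|g_H(V')-g_G(V')|=O(\eps).
\]
Fix such an $H$. In either graph, $\E_Yg-g(V')=\E[2^{1-|X|};|X|\ge2]$. This is $\Omega(1)$ in $G$, because $\Prob[|X|=2]=\Omega(1)$. Hence it is $\Omega(1)$ in $H$.

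The degree-one Fourier coefficient of $g_H$ at $y$ has absolute value $a_y=\E[2^{1-|X|};y\in X]$. If $|X|\ge2$, then $X$ contains a neighbor of $u$ in $H$. So the $a_y$ sum to $\Omega(1)$ over these neighbors. By Parseval's identity, $\sum_ya_y^2\le\mathrm{Var}_Y(g_H)=O(\eps^2)$. By Cauchy--Schwarz, $u$ has $\Omega(\eps^{-2})$ neighbors. Summing over $u$ finishes the proof.
\end{Proof}

\section{Connecting resistances, passage times, and epidemics}\label{sec:epi}

We now turn to models in which time matters. After reviewing the definitions, we show that first-passage times obey a bound like the one that makes leverage scores useful, and we sample according to them.

\subsection{Review of leverage scores and SIR epidemics}

The leverage score of an edge is $w_eR_e$, where $R_e$ is its effective resistance~\cite{DM10}. In a connected graph these scores sum to $n-1$.

\begin{definition}
In the \emph{SIR epidemic} with transmission rates $\beta w_e$ and recovery rate $\gamma\ge0$, each edge has an exponential clock $\xi_e$ of rate $\beta w_e$, and each vertex has an exponential infectious period $I_x$ of rate $\gamma$, all independent. (Rate zero means the value $\infty$.) For $e=\{x,y\}$, the arc from $x$ to $y$ is \emph{usable} if $\xi_e\le I_x$, and it then has length $\xi_e$. Let $d$ be the resulting directed distance. Given an initially infected set $V_0$, the \emph{infection time} of $v$ is $d(V_0,v)$.
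\end{definition}

This is the usual Markovian epidemic. One clock per edge is enough, since only the endpoint infected first can make use of it.

Leverage scores can miss an edge that is decisive for all the models in this paper. The reason is that current flows well through many long paths, whereas correlation and infection do not.

\begin{proposition}\label{prop:fail}
There are unweighted $n$-vertex graphs with an edge $uv$ such that sampling with $p_e=\min\{1,KR_e\}$, for any $2\le K=o(n/\log^2n)$, has the following effect with probability $1-o(1)$. In the sample, at $\beta=1$, both the random-cluster probability that $u$ is connected to $v$ and the probability that $d(u,v)\le1$ are $o(1)$. In the original graph, for fixed $q$ and $\gamma$, both are $\Omega(1)$ at every $\beta\ge1/2$. Yet the sample is a spectral approximation with error $O(\log^2n/n)$.
\end{proposition}
\begin{Proof}
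Join $u$ and $v$ by an edge and by $N$ disjoint paths of length $b=\lceil5\ln N\rceil$. Path edges have resistance at least $1-1/b\ge1/2$, so they are kept with weight one. The edge $uv$ has $R_{uv}\le b/N=O(\log^2n/n)$, so it is dropped with probability $1-o(1)$. Then $(1-R_{uv})L\preceq\tilde L\preceq L$. In the sample, both probabilities are at most $N(1-1/e)^b\le1/N$, because the random-cluster model is dominated by percolation~\cite{Gri06}. In the original graph, $uv\in\omega$ has random-cluster probability at least $(1-e^{-\beta})/q$, and $\xi_{uv}\le1\le I_u$ has probability $(1-e^{-\beta})e^{-\gamma}$.
\end{Proof}

\subsection{A lemma on passage times}

\begin{definition}
Fix $a\in(0,1]$. Give the edges independent exponential lengths $\xi_e$ of rates $w_e$. The \emph{passage time} $T_e$ is the distance between the endpoints of $e$ when every other vertex is retained independently with probability $a$.
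\end{definition}

Lyons, Pemantle, and Peres~\cite{LPP99} proved that $\E T_e\ge R_e$ when $a=1$, and deleting vertices only increases $T_e$. Thus $w_e\E T_e$ is an overestimate of the leverage score. It can be larger by a polynomial factor, but not on average. The proof uses spanners of a random graph, as did Kapralov and Panigrahy~\cite{KP12} for a related score.

\begin{lemma}\label{lem:foster}
Every weighted graph satisfies $\sum_ew_e\E T_e=O(a^{-1}n\log n)$.
\end{lemma}
\begin{Proof}
Let $T'_e$ be defined like $T_e$ but with $e$ deleted. It is independent of $\xi_e$, and $T_e=\min\{\xi_e,T_e'\}$. For any $\alpha\ge1$, concavity gives
\[
w_e\E T_e=\E\left[1-e^{-w_eT'_e}\right]\le\alpha\,\E\left[1-e^{-w_eT'_e/\alpha}\right]=\alpha\,\Prob[\alpha\xi_e<T'_e].
\]
Let $U$ contain each vertex independently with probability $a$. For some $\alpha=O(\log n)$, the induced graph on $U$, with lengths $\xi$, has a subgraph with $O(|U|)$ edges that stretches every distance by at most $\alpha$~\cite{ADDJS93}. This subgraph must contain each edge inside $U$ with $\alpha\xi_e<T'_e$. Taking expectations, $\sum_ea^2\Prob[\alpha\xi_e<T'_e]=O(an)$.
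\end{Proof}

\subsection{Using passage times to sparsify epidemics}

An \emph{epidemic query} consists of $\beta$, $\gamma$, a set $V_0$, and a measurable nondecreasing function $f:[0,\infty]^V\to[0,1]$ of the infection times. Write $\Psi(\beta w)$ for the expected value of $f$. Examples are the probability that a given vertex escapes infection up to a given time, and the probability that at most a given number of vertices are ever infected.

\begin{theorem}\label{thm:sir}
Let $\eps,\delta\in(0,1/2)$. Every weighted graph has numbers $\tau_e$ with $\sum_ew_e\tau_e=O(n\log^4(n/\eps))$ and the following property. Sample $\tw$ as in Step 4 of Algorithm 1, with any probabilities $p_e\ge\min\{1,C\eps^{-2}\log(1/\delta)\,w_e\tau_e\}$. Then each epidemic query satisfies, with probability at least $1-\delta$,
\[
\Psi(e^{\eps}\beta w)-\eps\le\Psi(\beta\tw)\le\Psi(e^{-\eps}\beta w)+\eps .
\]
Such numbers, with a sum larger by a factor $O(\log n)$, can be computed with high probability in $m\cdot\polylog(n/\eps)$ time.
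\end{theorem}
\begin{Proof}
Put $\eps'=\eps/5$, $\Delta=\lceil\log_2(2m/\eps')\rceil$, and $a=1/(2\Delta)$. Take any $t_e$ with $\Prob[T_e\le t_e]\ge1/2$, and set $\tau_e=2\Delta^2t_e$. The choice $t_e=2\E T_e$ gives the stated sum, by Lemma~\ref{lem:foster}. By rescaling time, which changes only $\gamma$ and $f$, we may assume $\beta=1$.

We first show that clocks longer than $\tau_e$ can be ignored. Let $\mathcal{B}$ be the event that, for some edge $e$ of $G$ and some ordering $(x,y)$ of its endpoints, both $I_x>\tau_e$ and $d(x,y)>\tau_e$. We claim that
\begin{equation}\label{eq:bad}
\Prob[\mathcal{B}]\le\eps'\qquad\text{whenever the transmission rates are at least }w/2 .
\end{equation}
Fix $(x,y)$ and let $u=2\Delta t_e$. If $\gamma u\ge\ln2$, then $\Prob[I_x>\tau_e]=e^{-\gamma\Delta u}\le2^{-\Delta}$. Otherwise each vertex $z$ has $I_z\ge u$ with probability at least $1/2$. We can then couple the set of these vertices so that it contains $\Delta$ independent random sets of density $a$. We can also couple each clock so that it is at most the minimum of $\Delta$ independent clocks, whose rates are the edge weight divided by $2\Delta$. This gives $\Delta$ independent copies of $2\Delta T_e$. With probability at least $1-2^{-\Delta}$, one of them yields a path from $x$ to $y$ of length at most $u$ whose interior vertices have $I_z\ge u$. If $I_x>\tau_e\ge u$, all arcs of this path are usable. A union bound over the $2m$ ordered pairs proves~(\ref{eq:bad}).

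Let $d^\circ\ge d$ be the distance after deleting every edge with $\xi_e>\tau_e$, and define $\mathcal{B}^\circ\supseteq\mathcal{B}$ using $d^\circ$. Outside $\mathcal{B}$, a usable arc from $x$ to $y$ with $\xi_e>\tau_e$ has $d(x,y)\le\tau_e<\xi_e$, so it lies on no shortest path. Hence $d=d^\circ$ outside $\mathcal{B}$, and $\mathcal{B}^\circ=\mathcal{B}$. This is true for any rates.

Now let $J_e$ be $\tau_e$ times the rate of edge $e$, and set
\[
\Phi_1(J)=\E f\left(d^\circ(V_0,\cdot)\right),\qquad\Phi_2(J)=\Prob[\mathcal{B}^\circ].
\]
For any rates, $|\Psi-\Phi_1|\le\Phi_2$. Both functions are regular in the sense of the Appendix. Indeed, the clock of $e$ may be taken to be the earliest of a Poisson number, with mean $J_e$, of uniform points in $[0,\tau_e]$; with no points the edge is deleted. Let $\varphi_k$ be the conditional expectation of the quantity in question, given $k$ points. Adding points can only decrease this quantity, and only the earliest point matters. So the decrease caused by $k$ points is the largest of their individual decreases, and
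\[
\varphi_0-\varphi_1\le\varphi_0-\varphi_k\le k(\varphi_0-\varphi_1)\qquad(k\ge1).
\]
Averaging over $k$, the total decrease lies between $(1-e^{-J_e})(\varphi_0-\varphi_1)$ and $J_e(\varphi_0-\varphi_1)$. This gives~(\ref{eq:regular}) with $c=1-\varphi_1/\varphi_0$. Each function is positive or identically zero, since with positive probability there are no points at all.

Apply Theorem~\ref{thm:sampling} with accuracy $\eps'$, $J_e=w_e\tau_e$, $t=\ln(3/\delta)$, and $\eta=\eps^2/(C\log(1/\delta))$. With probability at least $1-\delta$,
\[
e^{-\eps'}\Phi_1(e^{\eps'}J)\le\Phi_1(\tilde J)\le e^{\eps'}\Phi_1(e^{-\eps'}J),\qquad\Phi_2(\tilde J)\le e^{\eps'}\Phi_2(e^{-\eps'}J)\le2\eps' .
\]
Using~(\ref{eq:bad}) again and $\Phi_1\le1$, we obtain $\Psi(e^{\eps'}w)-5\eps'\le\Psi(\tw)\le\Psi(e^{-\eps'}w)+5\eps'$. The stated inequalities follow by monotonicity.

It remains to compute the $t_e$. Draw $O(\Delta^2\log n)$ independent copies of $(U,\xi)$ as in Lemma~\ref{lem:foster}. For each copy, build a Thorup--Zwick oracle~\cite{TZ05}. After nearly-linear expected preprocessing time, it answers a distance query in $O(\log n)$ time with an overestimate by a factor $O(\log n)$. With high probability, each edge has both endpoints in $U$ in at least a large constant times $\log n$ copies. Let $t_e$ be the upper quartile of the estimates from those copies. By the Chernoff bound, with high probability every $t_e$ is at least the median of $T_e$ and at most $O(\log n)\cdot8\,\E T_e$.
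\end{Proof}

\section{Conclusion}

Several questions remain. Can the logarithmic factors in Theorem~\ref{thm:main} be removed? Can our argument be extended to external fields of both signs, where marginals are no longer monotone in the couplings? Continuous spins, such as those of the XY model, are also of interest. They resemble a Gaussian field at low temperature and a discrete ferromagnet at high temperature, so they may need leverage scores and strengths together.

On the applied side, Proposition~\ref{prop:fail} identifies a structure on which resistance sampling gives wrong answers: an edge that is bypassed by many long paths. Comparing $R_e$ with a simulated passage time would detect such edges in a given network. Finally, our proof for epidemics uses the fact that each edge transmits at most once. Epidemics with reinfection will need a different argument.

\section*{Appendix}

Here we prove the sampling inequality used in both main theorems. It does not depend on the number of coordinates.

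\begin{definition}
A function $\Phi:\mathbb{R}_{\ge0}^E\to[0,\infty)$ is \emph{regular} if it is identically zero, or if it is positive, nonincreasing, and has the following property. Whenever all coordinates but one are fixed, there is a $c\in[0,1]$ such that the resulting function $\phi$ of one variable satisfies
\begin{equation}\label{eq:regular}
c\,(1-e^{-x})\le1-\phi(x)/\phi(0)\le c\,(e^x-1)\qquad\text{for all }x\ge0 .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:regular}
Let $r$ be nondecreasing and submodular, let $q\ge1$, and let $f\ge0$ be nonincreasing. Then the function $F$ of eqn.~(\ref{eq:F}) is regular, and $F(J)\le e^{\|J-J'\|_1}F(J')$ for all $J,J'$.
\end{lemma}
\begin{Proof}
Assume $f(\emptyset)>0$, as otherwise $F=0$. Then $F$ is positive. Fix all couplings but $J_e=x$, and put $y=e^x-1$. Conditioning on whether $e\in\omega$ gives
\[
\phi(x)=\phi(0)\,\frac{1+ay}{1+by}.
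\]
Here $a,b\in[0,1]$ are the factors by which adding $e$ to $\omega$ multiplies the numerator and the denominator of~(\ref{eq:F}) at $x=0$. The weights $q^{-r(\omega)}\Prob_J(\omega)$ are log-supermodular. By the FKG inequality~\cite{FKG71}, an increasing and a decreasing function have nonpositive covariance under such weights. Applied to $\mathbf{1}[e\in\omega]$ and $f$, this gives $a\le b$. So $\phi$ is nonincreasing, and $1-\phi(x)/\phi(0)=(b-a)y/(1+by)$, which gives~(\ref{eq:regular}) with $c=b-a$. Finally, the derivatives of $\log(1+ay)$ and $\log(1+by)$ in $x$ both lie in $[0,1]$, which gives the Lipschitz bound.
\end{Proof}

\begin{theorem}\label{thm:sampling}
Let $\Phi$ be regular, $J\in\mathbb{R}_{\ge0}^E$, $\eps\le1/2$, and $0<\eta\le\eps/10$. Independently for each $e$, let $\tilde J_e=J_e/p_e$ with probability $p_e$, and $\tilde J_e=0$ otherwise. Assume that $J_e/p_e\le\eta$ whenever $p_e<1$. Then, for every $t>0$, each of the inequalities
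\[
\Phi(\tilde J)\le e^{4t\eta/\eps}\,\Phi(e^{-\eps}J),\qquad\Phi(\tilde J)\ge e^{-4t\eta/\eps}\,\Phi(e^{\eps}J)
\]
fails with probability at most $e^{-t}$.
\end{theorem}
\begin{Proof}
Assume $\Phi>0$, and let $\lambda=\eps/(4\eta)$. By Markov's inequality it suffices to show
\begin{equation}\label{eq:mgf}
\E\left[\Phi(\tilde J)^{\lambda}\right]\le\Phi(e^{-\eps}J)^{\lambda},\qquad\E\left[\Phi(\tilde J)^{-\lambda}\right]\le\Phi(e^{\eps}J)^{-\lambda}.
\end{equation}
By independence we may replace the coordinates one at a time. So it is enough to prove~(\ref{eq:mgf}) for a single coordinate $e$, with the others fixed arbitrarily. If $p_e=1$, this is monotonicity.

Otherwise, let $z(x)=-\log(\phi(x)/\phi(0))$. For $x\le1/10$, eqn.~(\ref{eq:regular}) gives
\[
cxe^{-x}\le c(1-e^{-x})\le z(x)\le\frac{c(e^x-1)}{2-e^x}\le cxe^{2x}.
\]
Every argument used below is at most $e^{\eps}\eta\le\eps/6$, so $e^{-\eps/3}cx\le z(x)\le e^{\eps/3}cx$. Put $u_{\pm}=\lambda ce^{\pm\eps/3}J_e/p_e$, and note that $u_\pm\le\eps/3$. Since $1-e^{-u}\ge ue^{-u}$ and $e^u-1\le ue^u$,
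\begin{align*}
\log\E\,e^{-\lambda z(\tilde J_e)}&\le-p_e(1-e^{-u_-})\le-\lambda cJ_ee^{-2\eps/3}\le-\lambda z(e^{-\eps}J_e),\\
\log\E\,e^{\lambda z(\tilde J_e)}&\le p_e(e^{u_+}-1)\le\lambda cJ_ee^{2\eps/3}\le\lambda z(e^{\eps}J_e).
\end{align*}
These are the two inequalities of~(\ref{eq:mgf}) for the coordinate $e$.
\end{Proof}

\end{document}
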